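\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\WA}{\mathcal{W}_A}
\newcommand{\WB}{\mathcal{W}_B}
\newcommand{\pb}{\bar p}
\newcommand{\qb}{\bar q}

\begin{document}

\title{Losing on Purpose: When Can a Serving Rule Be Manipulated?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the serve depends on the course of play, a player may profit from losing a point on purpose. We study all \emph{scoreboard rules}, which choose the server from the score and the winner of the last point. Points are independent, and the two players win on serve with probabilities $p$ and $q$. All scoreboard rules are strategy-proof, in games of every length, if and only if $(p+q-1)^2\le\min\{pq,(1-p)(1-q)\}$. For equally skilled players, this means $\frac13\le p\le\frac23$. A given scoreboard rule is strategy-proof for all $p+q\ge1$ and all winning scores, handicaps included, if and only if it avoids one pattern, which we call a trap. Finally, we find optimal play in Win-by-One games under the Trailing Rule \textit{TRb} of Brams, Ismail, Kilgour, and Stromquist, when the server has the first opportunity to concede a point. If $p+q\ge\frac32$, the first server never gives up the serve, and wins with probability greater than $2p-1$ however long the game.
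\end{abstract}

\section{Introduction}

In many service sports a point changes the score and also helps to decide who serves next. If the loser of the point gets the better of the serving order, the second effect works against the first. We ask when it can be strong enough that a player would rather lose the point.

Brams, Ismail, Kilgour, and Stromquist \cite{BIKS} compared four ways of choosing the server:
\begin{itemize}
\item the Standard Rule (\textit{SR}), under which the winner of the last point serves;
\item the Catch-Up Rule (\textit{CR}), under which its loser serves;
\item two Trailing Rules, under which whoever is behind serves. At a tie, \textit{TRa} gives the serve to the player who has just been caught, and \textit{TRb} leaves it with the player who has just caught up.
\end{itemize}
Let $p$ and $q$ be the players' probabilities of winning a point on serve. Theorem 3 of \cite{BIKS} says that, in Win-by-One games, \textit{SR} and \textit{CR} are strategy-proof, and so is \textit{TRa} if $p+q>1$. Its proof shows that \textit{TRb} can be manipulated in a Best-of-3 game if $p^2+q^2>1$. This is the closest earlier work that we know of.\footnote{For penalty shootouts in soccer, Brams and Ismail \cite{BI} showed that a catch-up rule is strategy-proof if the scoring probabilities of the first and second kickers differ by at most $\frac12$, and Csat\'o \cite{Csato} noted the same for a variant. Incentives to lose whole matches in a tournament are studied in \cite{DS,Pauly}.}

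All four rules use only the score and the winner of the last point. So do the fixed orders of table tennis and the tennis tiebreaker. We call any rule of this kind a \emph{scoreboard rule}, and we answer three questions about such rules.

First, how much must the serve matter before \emph{any} scoreboard rule can be manipulated? We find the exact boundary (Theorem 1). Equally skilled players can manipulate no scoreboard rule if $\frac13\le p\le\frac23$. For every other $p$, they can manipulate a rule that merely switches between \textit{SR} and \textit{CR} late in a long game.

Second, which scoreboard rules are safe however large the advantage of serving? If we ask for safety at all winning scores, including unequal ones, they are exactly the rules without a \emph{trap}, a pattern that can be recognized by inspection (Theorem 2). This explains why \textit{TRb} is the exception among the four rules. It also shows that the other three are strategy-proof for all $p$ and $q$, under Win-by-Two as well as Win-by-One.

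Third, what happens under \textit{TRb} when both players exploit it? We solve this game under Win-by-One, for every length and all $p$ and $q$ (Theorems 3 and 4). The circle $p^2+q^2=1$ of \cite{BIKS} is the first of an infinite sequence of curves, which converge to the line $p+q=\frac32$. Below the line, players concede points only near the end of the game. On and above it, the first server concedes from the opening point, and the opponent never serves. For instance, if $p=0.8$ and $q=0.95$, the weaker player wins about 40\% of long games under honest play. By serving first and playing optimally, he wins more than 60\%.

\section{Scoreboard Rules}

\subsection{Rules and Scoring Systems}

We use the model of \cite{BIKS}. Player $A$ (he) wins each point that he serves with probability $p$, and player $B$ (she) wins each point that she serves with probability $q$, independently of earlier play. Unless we say otherwise, $0<p,q<1$. Write
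\[ \pb=1-p,\qquad \qb=1-q,\qquad \sigma=p+q-1 .\]
Thus $\sigma=p-\qb=q-\pb$ is the amount by which serving raises either player's chance of winning a point. Note that $pq-\sigma=\pb\qb$.

The score is $(x,y)$ when $A$ has $x$ points and $B$ has $y$. We picture scores in the plane, so that $A$'s points are steps to the right and $B$'s are steps up. A scoreboard rule gives every score one of the four types in Table \ref{types}. A score with $x=0$ or $y=0$ can be reached in only one way, so we give it type $\tA$ or $\tB$ according to who serves there.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|l||c|c|c|}
\hline
Type & Server & $a$ & $b$ & $a+b-1$\\ \hline\hline
$\tA$ & $A$ & $p$ & $\pb$ & $0$\\ \hline
$\tB$ & $B$ & $\qb$ & $q$ & $0$\\ \hline
$\tS$ & winner of the last point & $p$ & $q$ & $\sigma$\\ \hline
$\tC$ & loser of the last point & $\qb$ & $\pb$ & $-\sigma$\\ \hline
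\end{tabular}
\caption{The four types of score. Here $a$ is the probability that $A$ wins the point if he won the previous one, and $b$ is the corresponding probability for $B$.}
\label{types}
\end{table}

Off the axes, \textit{SR} has type $\tS$ everywhere and \textit{CR} has type $\tC$ everywhere. Both Trailing Rules have type $\tA$ above the diagonal and type $\tB$ below it. The ties after 0-0 have type $\tC$ under \textit{TRa} and type $\tS$ under \textit{TRb}.

A \emph{scoring system} is a pair of disjoint sets of scores, $\WA$ and $\WB$. Their members are \emph{terminal}: the game stops when it first enters $\WA$ (a win for $A$) or $\WB$ (a win for $B$). We require that a winning score stay winning if the winner gets another point,
\begin{equation}\label{closed}
(x,y)\in\WA\ \Rightarrow\ (x+1,y)\in\WA,\qquad (x,y)\in\WB\ \Rightarrow\ (x,y+1)\in\WB,
\end{equation}
and that honest play end with probability 1. A score is \emph{live} if it can occur before the game has ended.

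The basic example is the \emph{race to $(m,n)$}, in which $A$ needs $m$ points and $B$ needs $n$. Here $\WA=\{x\ge m,\ y<n\}$ and $\WB=\{x<m,\ y\ge n\}$. The race with $m=n=k+1$ is the Win-by-One game Best-of-$(2k+1)$, and a race with $m\ne n$ is a handicap game. Win-by-Two, with or without badminton's cap at 30 points, is also a scoring system.

The \emph{reverse} of a rule is obtained by exchanging server and receiver in every situation. A rule played with probabilities $(p,q)$ produces the same random sequence of scores as its reverse played with $(1-q,1-p)$. This substitution changes the sign of $\sigma$, so it will be enough to treat $\sigma\ge0$.

\subsection{The Importance of a Point}

A player \emph{concedes} a point by losing it on purpose, and plays \emph{honestly} by never conceding. Fix $p$, $q$, and a scoring system. A rule is \emph{strategy-proof} if neither player can increase his or her probability of winning against an honest opponent by conceding points. Otherwise it is \emph{strategy-vulnerable}.

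Following Morris \cite{Morris}, define the \emph{importance} of a live score $v$ to be
\[ I(v)=Pr(A\text{ wins}\mid A\text{ wins the point at }v)-Pr(A\text{ wins}\mid A\text{ loses the point at }v),\]
where later play is honest. Under a scoreboard rule, $I(v)$ does not depend on how $v$ was reached. It has the same value if calculated from $B$'s side.

A rule is strategy-proof if and only if $I(v)\ge0$ at every live score. Indeed, every live score occurs with positive probability, so if $I(v)<0$, a player gains by conceding at $v$ alone. If no importance is negative, consider a player's honest win probability, evaluated at the current position. Whatever he or she concedes, this is a nonnegative supermartingale that equals 1 once the player has won. The probability of a win is therefore at most its initial value.

To illustrate, take Best-of-3. At every live score except 0-0, one of the players is a point from victory, and the importance cannot be negative. After the first point, its loser needs two points in a row. Hence
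\[ I(0,0)=1-p\qb-\pb q=pq+\pb\qb \quad\text{under \textit{SR}, \textit{CR}, and \textit{TRa},}\]
since under these rules such a comeback consists of one point on serve and one on return. Under \textit{TRb} both points are on serve, and $I(0,0)=1-p^2-q^2$. This is the example of \cite{BIKS}.

\section{Incentive Compatibility}

\subsection{When Every Scoreboard Rule Is Strategy-Proof}

If a rule may use the whole history of play, the slightest serving advantage can be exploited. Suppose that $p,q>\frac12$ and that the loser of the first point serves all the others. By the law of large numbers, the importance of the first point tends to $-1$ as the game gets longer. A scoreboard rule can also treat the winner and the loser of a point differently for a long time, because the two results lead to different scores. Nevertheless, it cannot reward losing unless the serve matters a good deal.

\begin{theorem}\label{safe}
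Consider the condition
\begin{equation}\label{cond}
(p+q-1)^2\le\min\{pq,\ (1-p)(1-q)\}.
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{cond} holds, every scoreboard rule is strategy-proof under every scoring system.
\item[(b)] If \eqref{cond} fails, then for every sufficiently large $k$ some scoreboard rule is strategy-vulnerable in Best-of-$(2k+1)$. It can be chosen so that, after the first serve, it treats the players alike and follows either \textit{SR} or \textit{CR} at each score.
\end{enumerate}
When $p=q$, condition \eqref{cond} is $\frac13\le p\le\frac23$.
\end{theorem}

\begin{proof}
Part (a) is proved in the Appendix. For (b), reversal preserves \eqref{cond} and exchanges \textit{SR} with \textit{CR}, so we may assume that $\sigma>0$. Then $\pb\qb<pq$, and the failure of \eqref{cond} means that $\sigma^2>\pb\qb$.

Let $k\ge2$. Use \textit{SR} at scores where one player has $k$ points and the other has at least one, and use \textit{CR} elsewhere. Consider the score $(0,k-1)$. If $A$ loses the point, he gets the serve and keeps it as long as he wins. He then wins the game with probability $p^{k+1}$.

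Suppose instead that $A$ wins the point. For $1\le t\le k-1$, the probability that $B$'s next point makes the score $(t,k)$ is $\qb^{\,t-1}q$. In that event $B$ serves again, and $A$ wins the game with probability $\qb p^{k-t}$. The remaining possibility, that the score reaches $(k,k-1)$, has probability $\qb^{\,k-1}$. Since $\qb<p$,
\[ \frac{I(0,k-1)}{p^k}\le q\sum_{t\ge1}\Big(\frac{\qb}{p}\Big)^t+\frac{\qb^{\,k-1}}{p^k}-p
=\frac{q\qb-p\sigma}{\sigma}+\frac{\qb^{\,k-1}}{p^k}.\]
Now $q\qb-p\sigma=(\pb+\sigma)\qb-(\qb+\sigma)\sigma=\pb\qb-\sigma^2<0$, and the last term tends to 0. Thus the importance is negative for all large $k$.
\end{proof}

The gain in this example may be very small; its purpose is to locate the boundary. As it happens, $p=q=\frac23$, which \cite{BIKS} takes as realistic for several sports, lies exactly on that boundary. The proof of (a) also covers rules that draw the server by a fresh lottery at each point, provided that the odds depend only on the score and the winner of the last point.

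\subsection{Traps}

Outside the region \eqref{cond}, the choice of rule matters. Say that $A$ can \emph{buy} the score $(x,y)$, where $x,y\ge1$, if there is an $x'<x$ such that
\begin{itemize}
\item after losing a point to make the score $(x',y)$, he gets the serve; and
\item if he then wins every point, he keeps the serve up to and including the point played at $(x,y)$.
\end{itemize}
Define buying for $B$ in the same way. A \emph{trap} is a score that both players can buy. Equivalently, a trap is a score of type $\tS$ such that the nearest score to its left not of type $\tS$ has type $\tA$ or $\tC$, and the nearest score below it not of type $\tS$ has type $\tB$ or $\tC$.

Under \textit{TRb}, the score 1-1 is a trap, and so is every later tie. Under \textit{SR}, nobody gets the serve by losing, and under \textit{CR}, nobody keeps it by winning, so neither rule has a trap.

\begin{theorem}\label{trap}
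Consider any scoreboard rule.
\begin{enumerate}
\item[(a)] If it has no trap, it is strategy-proof under every scoring system whenever $p+q\ge1$.
\item[(b)] If it has a trap at $(x,y)$, it is strategy-vulnerable in the race to $(x+1,y+1)$ whenever $p$ and $q$ are sufficiently close to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is proved in the Appendix. For (b), first let $p=q=1$, so that servers always win. For a live score $(i,j)$ of the race, let $F(i,j)$ be $A$'s win probability if the point at $(i,j)$ is awarded to him, and let $G(i,j)$ be his win probability if it is awarded to $B$. Each is 0 or 1. Suppose, for a contradiction, that $F\ge G$ at every live score.

Because $A$ can buy $(x,y)$, we have $G(x',y-1)=1$ for some $x'<x$. If $G(x',j)=1$ and $j\ge1$, then $F(x',j)=1$ as well. Since $G(x',j-1)$ equals one of these two numbers, it is also 1. Hence $G(x',j)=1$ for every $j<y$.

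Because $B$ can buy $(x,y)$, we have $F(x-1,y')=0$ for some $y'<y$. The same reasoning gives $F(i,y')=0$ for every $i<x$. But then $F(x',y')=0$ and $G(x',y')=1$, a contradiction.

Thus some live score has importance $-1$ when $p=q=1$. Its importance is a polynomial in $p$ and $q$, so it is negative nearby.
\end{proof}

The proof shows that one game without chance is a sufficient test for each race. If no point in any race has negative importance when servers always win, then the rule has no trap, and it is strategy-proof for all $p+q\ge1$. Note that a trap off the diagonal is exposed by a handicap game. We do not claim that it can always be exploited when the players need equally many points.

\begin{cor}
\textit{SR}, \textit{CR}, \textit{TRa}, and all rules that depend only on the score are strategy-proof for all $p$ and $q$, under every scoring system.
\end{cor}

\begin{proof}
It suffices to check that neither these rules nor their reverses have traps. \textit{SR} and \textit{CR} have none, and apart from the first serve they are reverses of each other. Type $\tS$ does not occur in \textit{TRa}, in a rule that depends only on the score, or in the reverse of the latter. In the reverse of \textit{TRa} it occurs only at ties, and the score to the left of a tie has type $\tB$.
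\end{proof}

Theorem \ref{trap} also tells us how \textit{SR} and \textit{CR} may be combined. Color a score black if \textit{SR} is used there and white if \textit{CR} is. A trap is then a black score with a white score somewhere to its left and another somewhere below it. Colorings without this pattern are well known. They are the diagrams with which Cauchon \cite{Cauchon} indexed the torus-invariant prime ideals of quantum matrices, and the rectangular Le-diagrams in Postnikov's theory of total positivity \cite{Postnikov}. The number of such colorings of an $n\times n$ board is the poly-Bernoulli number
\[ N_n=\sum_{j=0}^{n}\big(j!\,S(n+1,j+1)\big)^2, \]
where $S(\cdot,\cdot)$ is a Stirling number of the second kind \cite{Cauchon,Launois}.

\begin{cor}
Consider the rules on the scores $0\le x,y\le k$ in which $A$ serves first and either \textit{SR} or \textit{CR} is used at each later score. Exactly $N_{k+1}/2$ of them are strategy-proof for all $p+q\ge1$ in all races to $(m,n)$ with $m,n\le k+1$.
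\end{cor}

\begin{proof}
Extend each rule by using \textit{CR} off the board, which creates no new trap. By Theorem \ref{trap}, the rules to be counted are those without traps. The color of $(0,0)$ plays no part in the forbidden pattern, so each of these rules corresponds to two colorings.
\end{proof}

For $k=1$, the count is 7 rules out of 8, the exception being \textit{TRb}. For $k=2$ it is 115 out of 256, and for $k=3$ it is 3,451 out of 32,768.

\section{Optimal Play under \textit{TRb}}

\subsection{When to Concede}

Now let both players act strategically in Best-of-$(2k+1)$ under \textit{TRb}, where $k\ge1$ and $A$ serves first. On each point the server may concede, for example by serving a fault. If the server does not, the receiver may concede. If neither does, the point is played honestly. This is a finite zero-sum game of perfect information with chance moves. Let $V_k$ be the probability that $A$ wins it under optimal play.

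In Best-of-3 with $p^2+q^2>1$, $A$ should concede the opening point, and he then wins with probability $p^2$. In a longer game he can do the same at every tie until the deciding one, $k$-$k$. He is then never ahead before the game ends, so $B$ never serves. We call this strategy \emph{hoarding}.

Let \emph{tie $m$} be the score $(k-m,k-m)$, so that tie 0 is the deciding point and tie $k$ is the start of the game. We show in the Appendix that if $A$ serves at tie $m$ and hoards against an honest opponent, he wins with probability
\begin{equation}\label{h}
h_m(p)=p-\sum_{j=1}^{m}C_{j-1}(p\pb)^j,
\end{equation}
where $C_0,C_1,C_2,C_3,\ldots=1,1,2,5,\ldots$ are the Catalan numbers. Thus $h_0(p)=p$ and $h_1(p)=p^2$, and $h_m(p)$ decreases strictly to $\max\{2p-1,0\}$.

Let $M$ be the number, possibly infinite, of integers $m\ge1$ for which
\[ h_m(p)+h_m(q)>1. \]
Then $M=0$ if and only if $p^2+q^2\le1$, and $M=\infty$ if and only if $p+q\ge\frac32$. This one number determines optimal play in games of every length.

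\begin{theorem}\label{opt}
In Best-of-$(2k+1)$ under \textit{TRb}, the following strategy is optimal for each player from every position: concede when serving at tie $m$ with $1\le m\le M$, and play all other points honestly. At those ties, conceding is strictly better for the server than not conceding.
\end{theorem}

The proof is in the Appendix. The main step is to show that, once we are far enough from the end for honest play to be optimal at a tie, it is optimal at all earlier ties too.

\begin{cor}
For every $k\ge1$, \textit{TRb} is strategy-proof in Best-of-$(2k+1)$ if and only if $p^2+q^2\le1$.
\end{cor}

\begin{proof}
If $p^2+q^2\le1$, then $M=0$, so honest play is optimal for both players. Otherwise tie 1 has importance $1-p^2-q^2<0$.
\end{proof}

\subsection{Probability of Winning}

One might expect both the first serve and the option to concede to become unimportant in a long game. When $p,q>\frac12$, this is true up to the line $p+q=\frac32$ and false beyond it.

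\begin{theorem}\label{limit}
Consider Best-of-$(2k+1)$ under \textit{TRb}, with $A$ serving first.
\begin{enumerate}
\item[(a)] For all $p$ and $q$, we have $V_k\ge h_k(p)>2p-1$. If $p+q\ge\frac32$, then hoarding is optimal and $V_k=h_k(p)$.
\item[(b)] Let $p,q>\frac12$. As $k\to\infty$, the probability that $A$ wins tends to
\[ \frac{2p-1}{2p+2q-2}\ \text{ under honest play,}\qquad
\frac{2p-1}{\min\{1,\ 2p+2q-2\}}\ \text{ under optimal play.}\]
\end{enumerate}
\end{theorem}

For the proof, see the Appendix. By (a), a first server with $p\ge\frac34$ is the favorite against every opponent, in a game of any length. Table \ref{numbers} gives some values. Its last two cases have the same value under optimal play, because $B$'s skill on serve is never used.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|l||c|c|c|c|}
\hline
$p$ & $q$ & Play & Best-of-3 & Best-of-5 & Best-of-7 & Limit\\ \hline\hline
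2/3 & 2/3 & honest (optimal) & 0.519 & 0.519 & 0.511 & 0.500\\ \hline
0.80 & 0.80 & honest & 0.416 & 0.539 & 0.490 & 0.500\\
 & & optimal & 0.640 & 0.614 & 0.606 & 0.600\\ \hline
0.80 & 0.95 & honest & 0.206 & 0.525 & 0.334 & 0.400\\
 & & optimal & 0.640 & 0.614 & 0.606 & 0.600\\ \hline
\end{tabular}
\caption{Probability that the first server, $A$, wins under \textit{TRb}.}
\label{numbers}
\end{table}

\section{Summary and Conclusions}

For equally skilled players with $p\ge\frac12$, we have found three thresholds. Up to $p=\frac23$, no scoreboard rule can be manipulated. Above $\frac23$ some can, but \textit{TRb} remains strategy-proof in Win-by-One games of every length up to $p=1/\sqrt2$. Between $1/\sqrt2$ and $\frac34$, optimal players concede points under \textit{TRb} only at the last few ties. From $\frac34$ on, the first server keeps the serve for the whole game, and above $\frac34$ his advantage does not fade as the game is lengthened.

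A sport that wants to help the player who is behind therefore has two safeguards. If serving probabilities stay within the region \eqref{cond}, it may adopt any scoreboard rule. If it knows only that serving is an advantage, it may adopt any scoreboard rule without a trap. Both guarantees hold under Win-by-Two. It is not enough to assemble a rule from strategy-proof parts, since a switch from \textit{CR} to \textit{SR} can create a trap.

We have not classified the rules that are strategy-proof for one fixed winning score, and we have solved \textit{TRb} only under Win-by-One. It would also be interesting to know how the interval $[\frac13,\frac23]$ shrinks when a rule may remember the winners of the last several points.

\section{Appendix}

\subsection{A Recursion for Importance}

The usual backward recursion fixes the game and varies the current score. We instead fix the current score and vary the race that is being played.

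Fix a scoreboard rule, a scoring system, and a live score $v$. Let play go on forever by awarding the winner every point after the game has ended. By \eqref{closed}, this amounts to replacing the entries of Table \ref{types} by $(a,b)=(1,0)$ on $\WA$ and by $(a,b)=(0,1)$ on $\WB$. Let $Pr^+$ and $Pr^-$ denote probabilities in this endless game, given that $A$ wins or loses, respectively, the point at $v$.

Let $X_t$ be $A$'s score after $t$ points. If $(x,y)\ge v$ in both coordinates, put
\[ R(x,y)=Pr^+(X_{x+y+1}\ge x+1)-Pr^-(X_{x+y+1}\ge x+1). \]
The event here is that $A$ reaches $x+1$ points before $B$ reaches $y+1$. Put $R(x,y)=0$ for all other pairs of integers. Clearly $R(v)=1$.

For all large $n$, the event $X_{2n+1}\ge n+1$ holds if $A$ wins the game and fails if $B$ does. Since the game ends with probability 1,
\[ I(v)=\lim_{n\to\infty}R(n,n). \]
To prove strategy-proofness, it is therefore enough to show that $R\ge0$ for every choice of $v$.

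\begin{lemma}\label{rec}
Let $(x,y)\ge v$ and $(x,y)\ne v$, and let $a$ and $b$ be the probabilities attached to $(x,y)$. Then\footnote{When $a$ and $b$ do not depend on the score, this is the classical difference equation of a correlated random walk; see Goldstein \cite{Goldstein} for the symmetric case.}
\begin{equation}\label{R}
R(x,y)=a\,R(x-1,y)+b\,R(x,y-1)-(a+b-1)\,R(x-1,y-1).
\end{equation}
\end{lemma}

\begin{proof}
Count points from $v$ onward, so that $v=(0,0)$. The formula defining $R$ then remains correct when one coordinate is $-1$ and the other is nonnegative, because its event is certain or impossible.

Let $t=x+y\ge1$, and let $Pr$ be either $Pr^+$ or $Pr^-$. The probabilities of arriving at $(x,y)$ by a point of $A$ and by a point of $B$ are, respectively,
\[ Pr(X_t\ge x)-Pr(X_{t-1}\ge x)\qquad\text{and}\qquad Pr(X_{t-1}\ge x)-Pr(X_t\ge x+1).\]
In these two cases $A$ wins the next point with probabilities $a$ and $1-b$. Hence
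\begin{align*}
Pr(X_{t+1}\ge x+1)=Pr(X_t\ge x+1)&+a\,[Pr(X_t\ge x)-Pr(X_{t-1}\ge x)]\\
&+(1-b)\,[Pr(X_{t-1}\ge x)-Pr(X_t\ge x+1)].
\end{align*}
Subtracting this identity for $Pr^-$ from the one for $Pr^+$ gives \eqref{R}.
\end{proof}

The next two proofs use induction on $x+y$ to bound $R(x,y)$ below by multiples of $R(x-1,y)$ and $R(x,y-1)$. These two values are 0 if $(x,y)=v$ or if $(x,y)\not\ge v$, and the bounds are then trivial. So we need only consider scores to which Lemma \ref{rec} applies.

\subsection{Theorem 1(a): The Region in Which Every Rule Is Safe}

\begin{proof}
By reversal, assume that $\sigma\ge0$, so that \eqref{cond} says $\sigma^2\le\pb\qb$. We prove by induction that $R(x,y)\ge0$ and that
\begin{align}
R(x,y)&\ge\qb\,R(x-1,y)&&\text{if }(x,y)\notin\WB,\label{left}\\
R(x,y)&\ge\pb\,R(x,y-1)&&\text{if }(x,y)\notin\WA.\label{down}
\end{align}
On $\WA$, equation \eqref{R} reads $R(x,y)=R(x-1,y)$, and on $\WB$ it reads $R(x,y)=R(x,y-1)$. In either case the claims follow.

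Now let $(x,y)$ be nonterminal. Whoever serves, and even if the server is drawn by lot, we can write $a=\qb+\alpha$ and $b=\pb+\beta$ with $0\le\alpha,\beta\le\sigma$. Then $a+b-1=\alpha+\beta-\sigma$. By \eqref{closed}, $(x-1,y)\notin\WA$ and $(x,y-1)\notin\WB$. With $r=R(x-1,y-1)\ge0$, the induction hypothesis gives
\[ R(x-1,y)\ge\pb\,r\qquad\text{and}\qquad R(x,y-1)\ge\qb\,r.\]
Therefore
\begin{align*}
R(x,y)-\qb\,R(x-1,y)&=\alpha R(x-1,y)+(\pb+\beta)R(x,y-1)-(\alpha+\beta-\sigma)r\\
&\ge[\pb\qb+\sigma-\alpha p-\beta q]\,r\\
&\ge[\pb\qb+\sigma-\sigma(p+q)]\,r\\
&=(\pb\qb-\sigma^2)\,r\ \ge\ 0.
\end{align*}
This proves \eqref{left}, and with it $R(x,y)\ge0$. Exchanging the roles of the players proves \eqref{down}.
\end{proof}

\subsection{Theorem 2(a): Rules without Traps}

\begin{proof}
Here $\sigma\ge0$. Call a score $(x,y)$ \emph{$B$-anchored} if one of the following holds:
\begin{itemize}
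\item it belongs to $\WB$;
\item it is nonterminal and has type $\tB$;
\item it is nonterminal and has type $\tS$, and $(x-1,y)$ is $B$-anchored.
\end{itemize}
Define \emph{$A$-anchored} in the same way, using $\WA$, type $\tA$, and $(x,y-1)$.

Every nonterminal score of type $\tS$ is anchored in at least one of these ways. Since it is not a trap, either the run of $\tS$'s to its left ends at a score of type $\tB$, or the run below it ends at a score of type $\tA$. Take the first case. By \eqref{closed}, no score to its left belongs to $\WA$. Moving left, we therefore pass through nonterminal scores of type $\tS$ until we meet either a member of $\WB$ or a nonterminal score of type $\tB$. So the score is $B$-anchored. In the second case it is $A$-anchored.

We prove by induction that $R(x,y)\ge0$ and that
\begin{align}
R(x,y)&\ge q\,R(x,y-1)&&\text{if $(x,y)$ is $B$-anchored},\label{Banch}\\
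R(x,y)&\ge p\,R(x-1,y)&&\text{if $(x,y)$ is $A$-anchored}.\label{Aanch}
\end{align}
Suppose first that $(x,y)$ is terminal or is not of type $\tS$. Then $a+b-1\le0$, so
\[ R(x,y)\ge a\,R(x-1,y)+b\,R(x,y-1)\ge0. \]
If such a score is $B$-anchored then $b\ge q$, and if it is $A$-anchored then $a\ge p$. This gives \eqref{Banch} and \eqref{Aanch}.

Now suppose that $(x,y)$ is nonterminal and has type $\tS$. If it is $B$-anchored, then so is $(x-1,y)$, and hence $R(x-1,y)\ge qR(x-1,y-1)$. By \eqref{R},
\[ R(x,y)\ge q\,R(x,y-1)+(pq-\sigma)\,R(x-1,y-1)\ge q\,R(x,y-1),\]
because $pq-\sigma=\pb\qb>0$. If it is $A$-anchored, \eqref{Aanch} follows in the same way. At least one of the two cases applies, so $R(x,y)\ge0$.
\end{proof}

\subsection{Theorem 3: Optimal Play under \textit{TRb}}

We solve the game by backward induction. Let $F(x,y)$ and $G(x,y)$ now be $A$'s win probabilities under optimal play after he wins or loses, respectively, the point at $(x,y)$. If $F\ge G$, neither player gains by conceding, and honest play of the point is optimal for both. If $F<G$, each player strictly prefers to lose the point. The server, who moves first, then concedes, and any other choice is strictly worse.

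\begin{lemma}\label{untied}
At every live score with $x\ne y$, we have $F(x,y)\ge G(x,y)$.
\end{lemma}

\begin{proof}
If $x=k$ then $F=1$, and if $y=k$ then $G=0$. Otherwise $(x+1,y+1)$ is live and untied. The server there is the trailing player, so its value $L$ does not depend on how it is reached. We show that $F(x,y)\ge L\ge G(x,y)$, assuming the lemma at later scores.

Suppose that $A$ wins the point, making the score $(x+1,y)$. If this score is untied, the next point is played honestly, so $F(x,y)$ is a weighted average of $F(x+1,y)$ and $G(x+1,y)$. Both are at least $L$, since $F(x+1,y)\ge G(x+1,y)=L$. If the score is tied, then $A$ has just caught up. He therefore serves, and can obtain $L$ by conceding. In either case $F(x,y)\ge L$. The same argument from $B$'s side gives $G(x,y)\le L$.
\end{proof}

It remains to deal with ties. Let $D_m$ be the value of $F-G$ at tie $m$, and let $E_m=\max\{D_m,0\}$. These numbers depend only on how many points the players still need, and so not on $k$. In particular, $D_0=E_0=1$. Put $c_j=h_j(p)+h_j(q)$.

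\begin{lemma}\label{renewal}
For all $m\ge0$ and $k\ge1$,
\begin{equation}\label{D}
D_m=1-\sum_{j=1}^{m}c_jE_{m-j}\qquad\text{and}\qquad V_k=\sum_{j=0}^{k}h_j(p)E_{k-j}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_m$ be $A$'s win probability after he loses the point at tie $m$, and let $\eta_m$ be $B$'s after she loses it. Then $D_m=1-\xi_m-\eta_m$. If $A$ serves at tie $m$, his win probability is $\xi_m+pE_m$.

After losing the point at tie $m$, $A$ serves until the next tie, and he cannot win without reaching one. By Lemma \ref{untied}, play in the meantime is honest. For $1\le j\le m$, the next tie is tie $m-j$ if he wins $j$ points and loses $j-1$, staying behind until the last of them. This has probability $f_j=C_{j-1}p^j\pb^{\,j-1}$. Hence
\begin{equation}\label{xi}
\xi_m=\sum_{j=1}^{m}f_j\,(\xi_{m-j}+pE_{m-j}).
\end{equation}
In terms of generating functions, $\xi(z)+pE(z)=pE(z)/(1-f(z))$.

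The Catalan recursion gives $f=pz+\pb f^2$, which can be written $(1-f)(p-\pb f)=p(1-z)$. Thus
\[ \frac{p}{1-f(z)}=\frac{p-\pb f(z)}{1-z}=\sum_{m\ge0}h_m(p)z^m, \]
with $h_m$ as in \eqref{h}. It follows that $\xi_m+pE_m=\sum_{j=0}^m h_j(p)E_{m-j}$, which for $m=k$ is the formula for $V_k$. Since $h_0(p)=p$, we also have $\xi_m=\sum_{j=1}^m h_j(p)E_{m-j}$. The same formula with $q$ in place of $p$ gives $\eta_m$, and the formula for $D_m$ follows.
\end{proof}

The same calculation applies to other ways of playing the ties. If $A$ hoards against an honest opponent, \eqref{xi} holds with $E_0=1$ and all later $E_m$ replaced by 0, which gives the interpretation of $h_m(p)$ in Section 4. If both players are honest, \eqref{D} holds with $D_m$ in place of $E_m$, which gives the honest entries of Table \ref{numbers}. Finally, $f(1)=\min\{1,p/\pb\}$ is the probability that a simple random walk ever rises by one step, so $h_m(p)\to p-\pb f(1)=\max\{2p-1,0\}$.

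\begin{proof}[Proof of Theorem \ref{opt}]
By Lemma \ref{untied}, it suffices to show that $D_m<0$ for $1\le m\le M$ and that $D_m\ge0$ for $m>M$.

If $E_1=\cdots=E_{m-1}=0$, then \eqref{D} gives $D_m=1-c_m$. Since the $c_m$ decrease, induction shows that $D_m<0$ for $1\le m\le M$. This finishes the proof if $M=\infty$. Assume from now on that $M$ is finite. Then $D_{M+1}=1-c_{M+1}\ge0$.

For $j,m\ge2$, define
\[ \delta_j=c_{j-1}-c_j=C_{j-1}\big[(p\pb)^j+(q\qb)^j\big],\qquad Q_m=\sum_{j=2}^m\delta_jE_{m-j}\ge0 .\]
Subtracting consecutive cases of \eqref{D} gives
\begin{equation}\label{diff}
D_m=D_{m-1}-c_1E_{m-1}+Q_m\qquad(m\ge2).
\end{equation}
Put $\gamma=c_1-1=p^2+q^2-1$. Let $m\ge M+2$, and assume inductively that $D_{m-1}\ge0$. Then
\begin{equation}\label{step}
D_m=Q_m-\gamma D_{m-1}.
\end{equation}
If $\gamma\le0$, this is nonnegative, as required.

Suppose that $\gamma>0$, so that $M\ge1$ and $m\ge3$. Let $\tau=\max\{p\pb,q\qb\}$. We claim that $\gamma\le\tau$. By symmetry, let $q\le p$. If $q\le\frac12$, then $\gamma<q^2\le q\qb$. If $q>\frac12$, we use the finiteness of $M$, which gives $p<\frac32-q$ and hence $q<\frac34$. Then
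\[ \gamma-q\qb<\big(\tfrac32-q\big)^2+2q^2-q-1=\tfrac14(2q-1)(6q-5)<0, \]
proving the claim.

For $j\ge2$ we have $C_j\ge2C_{j-1}$, and so
\[ \delta_{j+1}\ge2C_{j-1}\tau^{j+1}\ge\tau\delta_j\ge\gamma\delta_j .\]
Dropping the first term of $Q_m$, we obtain
\[ Q_m\ge\sum_{j=2}^{m-1}\delta_{j+1}E_{m-1-j}\ge\gamma Q_{m-1}. \]
On the other hand, $c_1>1$ implies that $D_{m-2}-c_1E_{m-2}\le0$, so \eqref{diff} at $m-1$ gives $D_{m-1}\le Q_{m-1}$. Thus $Q_m\ge\gamma D_{m-1}$, and $D_m\ge0$ by \eqref{step}.
\end{proof}

\subsection{Theorem 4: Long Games under \textit{TRb}}

\begin{proof}
Every term of the formula for $V_k$ in \eqref{D} is nonnegative, and the term $j=k$ is $h_k(p)$, which exceeds its limit $\max\{2p-1,0\}$. If $p+q\ge\frac32$, then $M=\infty$. The other terms then vanish, and $A$'s strategy in Theorem \ref{opt} is hoarding. This proves (a), and it gives the limit $2p-1$ under optimal play when $p+q\ge\frac32$.

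Now let $p,q>\frac12$ and $p+q<\frac32$. The $c_j$ decrease to $c=2p+2q-2>0$, and $M$ is finite. For $m>M$ we have $D_m=E_m$, so \eqref{D} becomes
\[ E_m+\sum_{i=0}^{m-1}c_{m-i}E_i=1. \]
Hence $\sum_iE_i\le1/c$, and in particular $E_m\to0$. Letting $m\to\infty$ and using dominated convergence, we find that $c\sum_iE_i=1$. By dominated convergence again,
\[ V_k=\sum_{i=0}^k h_{k-i}(p)E_i\ \longrightarrow\ (2p-1)\sum_iE_i=\frac{2p-1}{2p+2q-2}. \]

It remains to treat honest play, for any $p,q>\frac12$. Let play continue indefinitely under \textit{TRb}. Then $A$ wins Best-of-$(2k+1)$ if and only if he leads after $2k+1$ points. After an odd number of points somebody trails, and that player serves the next two points, whoever wins the first of them. So $A$'s lead, observed after $1,3,5,\ldots$ points, is a birth-and-death chain on the odd integers. From a positive state it rises with probability $\qb^{\,2}$ and falls with probability $q^2$. From a negative state it rises with probability $p^2$ and falls with probability $\pb^{\,2}$. Otherwise it stays where it is.

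The chain is irreducible and aperiodic, and the weights
\[ \pi(2i+1)=\frac1{q^2}\Big(\frac{\qb}{q}\Big)^{2i},\qquad \pi(-2i-1)=\frac1{p^2}\Big(\frac{\pb}{p}\Big)^{2i}\qquad(i\ge0)\]
satisfy detailed balance. They sum to $1/(2q-1)$ over the positive states and to $1/(2p-1)$ over the negative states. The chain therefore converges to the distribution proportional to $\pi$, and the probability that $A$ leads tends to $(2p-1)/(2p+2q-2)$.
\end{proof}

\end{document}
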